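\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\Int}{\operatorname{Int}}

\begin{document}

\title[Coulomb control via a four-point inequality]{Coulomb control of polygonal linkages\\ via a four-point inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of a theorem of Khimshiashvili, Panina and
Siersma: as one vertex charge of a non-degenerate quadrilateral
linkage runs over the positive numbers, the global minimum of the
Coulomb potential runs bijectively over the strictly convex
configurations. The charge is written down explicitly, and minimality
follows from two elementary inequalities. The same inequalities
reprove the known result on stabilizing a strictly convex pentagon by
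two positive charges at non-adjacent vertices. They also show that a
non-degenerate, positively charged $n$-bar linkage has exactly one
convex equilibrium, which is the global minimum.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Preliminary remarks}
Charges placed at the joints of a flexible polygon push it towards a
shape of least Coulomb potential. Khimshiashvili, Panina and Siersma
\cite{KPS} asked which shapes can be produced in this way. Their main
theorem says that one variable charge controls all convex shapes of a
non-degenerate quadrilateral.

Their proof, outlined again in \cite[Section 3]{KPSZ}, is the only
one known to us. It uses the Cayley--Menger determinant to map the
configurations onto the oval of a cubic curve, and divides the oval
into four arcs by the signs of partial derivatives. Convexity of the
oval then gives the sign of a second derivative of the potential on
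one of the arcs. For pentagons, global minimality was left open in
\cite{KPS}. The same authors and Zolotov \cite{KPSZ} obtained it by
slicing the moduli space, studying a polar curve and deforming the
linkage.

Here we compare a given convex configuration with all other
configurations at once. The tools are that a square is non-negative
and that a convex function lies above its tangent. No determinant,
cubic curve or second derivative along the moduli space is needed.
Non-convex and self-intersecting quadrilaterals require no separate
treatment, and the fact that the convex ones form a segment comes out
of the proof. Section 2 contains the whole proof of the main theorem;
Sections 3 and 4 are further applications.

Both tools are old. Lemma \ref{four} is a weighted form of Euler's
quadrilateral theorem, known in metric geometry through the
$\boxtimes$-inequalities of Gromov and Sturm (see \cite{T}). Its use
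as a certificate of global optimality is Connelly's stress energy
method \cite{C}, and adding up such certificates is the usual
superposition of stresses (see \cite{CJTZ}). Convexity in the squared
distances, which gives Lemma \ref{tangent}, was exploited for
equilateral polygons by L\"uk\H{o} \cite{L} and is also used in
\cite{KPSZ}. Our contribution is to combine these ideas so as to
solve the control problem directly.

\subsection*{Definitions and results}
An \textit{$n$-bar linkage} $L$, $n\ge4$, is given by positive
sidelengths $l_1,\dots,l_n$, each less than the sum of the others. A
\textit{configuration} is a tuple $P=(p_1,\dots,p_n)$ of points of the
plane with $|p_i-p_{i+1}|=l_i$, indices being taken modulo $n$.
Configurations up to all isometries form the compact \textit{moduli
space} $M(L)$. The linkage is \textit{non-degenerate} if no
configuration lies on a line.

We write $M^C(L)$ for the set of convex configurations, angles $\pi$
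being allowed, and $\Int M^C(L)$ for the open set of strictly convex
ones. Away from collinear configurations the sidelength equations are
independent, so $M(L)$ is smooth there. If some diagonals cut $P$ into
non-degenerate triangles, then their lengths are local coordinates at
$P$, since a triangle is determined by its sides.

Put $x_{ij}=|p_i-p_j|$. For charges $q_1,\dots,q_n$ at the vertices,
the (effective) \textit{Coulomb potential} is
$$E=\sum \frac{q_iq_j}{x_{ij}},$$
where the sum is over the diagonals. For positive charges we set
$E=+\infty$ when a diagonal vanishes. We call $P$ \textit{the minimum
point} of $E$ if $E(P')>E(P)$ for every other $P'\in M(L)$.

We prove the following \textbf{results}.
\begin{enumerate}
\item For a 4-bar linkage with charges $(t,1,1,1)$, every strictly
convex configuration is critical for exactly one $t$. This $t$ is
positive, and the configuration is then the minimum point
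(Proposition \ref{stab}).
\item If the 4-bar linkage is non-degenerate, this correspondence
extends to a homeomorphism between $M^C(L)$ and $[0,\infty]$
(Theorem \ref{main}). Together, (1) and (2) contain the main theorem
\cite[Theorem 1]{KPS}.
\item For a 5-bar linkage with fixed positive $q_1,q_2,q_4$, every
strictly convex configuration is critical for exactly one positive
pair $(q_3,q_5)$, and is then the minimum point (Theorem \ref{five}).
This is known from \cite{KPSZ} and contains \cite[Theorem 2]{KPS}.
\item For a non-degenerate $n$-bar linkage with positive charges, $E$
has exactly one convex critical point, and it is the minimum point
(Theorem \ref{many}). The cases $n=4,5$ are in \cite{KPS,KPSZ}.
\end{enumerate}

\section{Coulomb control of convex quadrilaterals}

To compare a fixed tuple of points $P$ with a variable tuple $P'$, we
put
$$\delta_{ij}=x_{ij}(P')^2-x_{ij}(P)^2 .$$
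If the diagonals of a quadrilateral $P$ meet, we write their common
point as
\begin{equation}\label{cross}
a_1p_1+a_3p_3=a_2p_2+a_4p_4,\qquad a_i\ge0,\quad a_1+a_3=a_2+a_4=1.
\end{equation}
For a strictly convex $P$, all the $a_i$ are positive.

\begin{lemma}\label{four}
If $P$ satisfies \eqref{cross}, then for any four points $P'$,
$$a_1a_3\delta_{13}+a_2a_4\delta_{24}
-a_1a_2\delta_{12}-a_2a_3\delta_{23}-a_3a_4\delta_{34}-a_1a_4\delta_{14}\le0 .$$
\end{lemma}

Proof. The numbers $(\lambda_i)=(a_1,-a_2,a_3,-a_4)$ have zero sum.
Hence, expanding the squares, we get for any points $z_i$
$$\sum_{i<j}\lambda_i\lambda_j|z_i-z_j|^2=-\Big|\sum_i\lambda_iz_i\Big|^2 .$$
This is non-positive at $P'$ and zero at $P$. Subtract the second
value from the first. \qed

\begin{lemma}\label{tangent}
Let $P$ be a configuration of a positively charged $n$-bar linkage,
with distinct vertices. Put $w_{ij}=q_iq_j/x_{ij}(P)^3$ and
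$W=\sum w_{ij}\delta_{ij}$, summing over the diagonals. If $W\le0$ on
$M(L)$, then $P$ is the minimum point of $E$.
\end{lemma}

Proof. The strictly convex function $u^{-1/2}$ lies above its tangent
at $u=x_{ij}(P)^2$, so
$$\frac1{x_{ij}(P')}\ \ge\ \frac1{x_{ij}(P)}-\frac{\delta_{ij}}{2x_{ij}(P)^3},$$
with equality only if $\delta_{ij}=0$. Thus
$E(P')\ge E(P)-W/2\ge E(P)$. If $E(P')=E(P)$, then all distances in
$P'$ and $P$ agree, so $P'=P$ in $M(L)$. \qed

\bigskip

Now let $L$ be a 4-bar linkage with charges $(t,1,1,1)$. With
$x=x_{13}$ and $y=x_{24}$, the potential is $E_t=t/x+1/y$. For a
strictly convex $P$, define
\begin{equation}\label{tau}
\tau(P)=\frac{a_1a_3\,x^3}{a_2a_4\,y^3}.
\end{equation}

\begin{prp}\label{stab}
A strictly convex configuration $P$ is the minimum point of $E_t$ for
$t=\tau(P)$. For any other real $t$, it is not a critical point.
\end{prp}

Proof. On $M(L)$ the sides are fixed, so Lemma \ref{four} reads
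$a_1a_3\delta_{13}+a_2a_4\delta_{24}\le0$. For $t=\tau(P)$, the pair
$(w_{13},w_{24})=(t/x^3,1/y^3)$ is a positive multiple of
$(a_1a_3,a_2a_4)$. Hence $W\le0$, and Lemma \ref{tangent} applies.

For any $t$ we have $E_t=E_{\tau(P)}+(t-\tau(P))/x$. The first term is
critical at $P$, and $x$ is a local coordinate there. So $dE_t\ne0$ at
$P$ unless $t=\tau(P)$. \qed

\begin{thm}\label{main}
For a non-degenerate 4-bar linkage $L$, formula \eqref{tau} defines a
homeomorphism $\tau:M^C(L)\to[0,\infty]$. Its inverse
$$\varphi:[0,\infty]\to M^C(L)$$
maps $(0,\infty)$ onto $\Int M^C(L)$. For $0<t<\infty$, the
configuration $\varphi(t)$ is the minimum point of $E_t$ and its only
convex critical point.
\end{thm}

Proof. \textit{Continuity.} As no configuration is collinear, $M^C(L)$
consists of the configurations whose closed diagonals meet. So it is
compact. On this set the diagonals are non-zero and non-parallel, and
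hence the $a_i$ are continuous. The products $a_1a_3$ and $a_2a_4$
never vanish together, because adjacent vertices are distinct. Thus
$\tau:M^C(L)\to[0,\infty]$ is continuous, and $0<\tau<\infty$ exactly
on $\Int M^C(L)$.

\textit{Injectivity.} If $0<\tau(P)<\infty$, then $\tau(P)$ determines
$P$ by Proposition \ref{stab}. If $\tau(P)=0$, then $p_1$ or $p_3$
lies on the segment $p_2p_4$, so $y$ has its greatest possible value.
Only one configuration has this value of $y$, since one of the two
triangles with base $p_2p_4$ is flat. The case $\tau(P)=\infty$ is
symmetric.

\textit{Surjectivity.} The set
$$T=\tau(\Int M^C(L))=\tau(M^C(L))\cap(0,\infty)$$
is closed in $(0,\infty)$ by compactness. It is open, because near a
strictly convex configuration $\tau$ is a continuous injective
function of the coordinate $x$. It is non-empty: if, say,
$l_1+l_2<l_3+l_4$, take the triangle with sides $l_1+l_2$, $l_3$,
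$l_4$ and bend its first side slightly outwards at $p_2$. Therefore
$T=(0,\infty)$, and the compact set $\tau(M^C(L))$ is all of
$[0,\infty]$.

A continuous bijection from a compact space onto $[0,\infty]$ is a
homeomorphism. The last assertion follows from Proposition \ref{stab},
once we check that $\varphi(0)$ and $\varphi(\infty)$ are not
critical. At each of them one diagonal is maximal and the other is a
local coordinate, so indeed $dE_t\ne0$. \qed

\begin{ex}
Non-degeneracy, which is also assumed in \cite[Section 2]{KPS}, cannot
be dropped from the theorem. For the sidelengths $(2,1,2,1)$, the
strictly convex configurations are parallelograms with $1<x,y<3$. Here
$\tau=x^3/y^3<27$, so none of them is critical for $t\ge27$.
\end{ex}

\begin{rem}
The two-step navigation of \cite{KPS} for a non-degenerate linkage
follows. The function $y$ is a local coordinate on $M(L)$ except at
the two configurations where it is least and greatest. So descent of
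$E_0=1/y$ leads to $\varphi(0)$ from any position other than the
maximum of $E_0$. Now switch to $t=\tau(P)$, where $P$ is a strictly
convex target. The only critical point of $E_t$ on the arc $M^C(L)$ is
its minimum $P$, so descent continues to $P$.
\end{rem}

\section{Coulomb control of convex pentagons}

Let $L$ be any 5-bar linkage with charges $(q_1,q_2,t,q_4,s)$, where
$q_1,q_2,q_4>0$ are fixed. Let $P$ be a strictly convex configuration.
Apply Lemma \ref{four} to its quadrilaterals $2345$, $1345$ and
$1235$. After rescaling, we obtain three inequalities on $M(L)$:
\begin{align*}
F_1&=\delta_{24}+\alpha_1\delta_{35}-\beta_1\delta_{25}\le0,\\
F_2&=\delta_{14}+\alpha_2\delta_{35}-\beta_2\delta_{13}\le0,\\
F_3&=\gamma_1\delta_{25}+\gamma_2\delta_{13}-\delta_{35}\le0.
\end{align*}
The constants $\alpha_i,\beta_i,\gamma_i$ are positive and depend only
on $P$.

\begin{lemma}\label{signs}
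We have $\beta_i<\alpha_i\gamma_i$ for $i=1,2$.
\end{lemma}

Proof. Let $a_j$ and $b_j$ be the coefficients \eqref{cross} of the
quadrilaterals $2345$ and $1235$, indexed by the vertices of $P$. Then
$\alpha_1/\beta_1=a_3/a_2$ and $\gamma_1=b_2/b_3$. With the origin at
$p_5$, we have $a_3p_3=a_2p_2+a_4p_4$ and $b_2p_2=b_1p_1+b_3p_3$.
Eliminating $p_3$ gives
$$(a_3b_2-a_2b_3)\,p_2=a_3b_1\,p_1+a_4b_3\,p_4 .$$
By strict convexity, some linear function is positive at $p_1$, $p_2$
and $p_4$. Hence $a_3b_2>a_2b_3$, which is the claim for $i=1$. The
relabelling $1\leftrightarrow2$, $3\leftrightarrow5$ gives it for
$i=2$. \qed

\begin{thm}\label{five}
A strictly convex configuration $P$ of a 5-bar linkage is a critical
point of $E$ for exactly one pair $(s,t)\in(0,\infty)^2$. For this
pair, $P$ is the minimum point.
\end{thm}

Proof. Let $s,t>0$, and take $w_{ij}$ and $W$ from Lemma
\ref{tangent}. Define $m>0$ by
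\begin{equation}\label{first}
w_{25}=\gamma_1m-\beta_1w_{24}.
\end{equation}
Then $R=W-w_{24}F_1-w_{14}F_2-mF_3$ is a linear combination of
$\delta_{13}$ and $\delta_{35}$, which are local coordinates at $P$.
Each $F_k$ attains its maximum $0$ at $P$, so at this point
$dR=dW=-2\,dE$. Thus $P$ is critical if and only if both coefficients
of $R$ vanish, that is,
\begin{align}
w_{13}&=\gamma_2m-\beta_2w_{14},\label{second}\\
w_{35}+m&=\alpha_1w_{24}+\alpha_2w_{14}.\label{third}
\end{align}
In that case $W=w_{24}F_1+w_{14}F_2+mF_3\le0$, and $P$ is the minimum
point by Lemma \ref{tangent}.

It remains to solve \eqref{first}--\eqref{third}. The numbers $w_{14}$
and $w_{24}$ are fixed, while $w_{25}$, $w_{13}$, $w_{35}$ are fixed
positive multiples of $s$, $t$, $st$. Equations \eqref{first} and
\eqref{second} make $s$ and $t$ increasing affine functions of $m$,
both positive exactly when
$$m>m_0=\max(\beta_1w_{24}/\gamma_1,\ \beta_2w_{14}/\gamma_2).$$
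On $[m_0,\infty)$ the left side of \eqref{third} increases strictly
from $m_0$ to $\infty$. The right side is a constant, greater than
$m_0$ by Lemma \ref{signs}. So there is exactly one solution with
$s,t>0$. \qed

\section{Convex equilibria of $n$-bar linkages}

The elimination used for pentagons works for all $n$. The inequality
$W\le0$ below is essentially Connelly's theorem on stressed convex
polygons \cite{C} (see also \cite[Theorem 3.1]{CJTZ}); we derive it
from Lemma \ref{four}. Part (2) uses the classical reflection of an
arc in a supporting line, and the flex from \cite[Lemma 3]{KPS}.

\begin{thm}\label{many}
Let $L$ be an $n$-bar linkage with positive charges.
\begin{enumerate}
\item A strictly convex critical point of $E$ is the minimum point.
\item If $L$ is non-degenerate, then $E$ has exactly one convex
critical point, and it is strictly convex.
\end{enumerate}
\end{thm}

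Proof. (1) Let $P$ be such a point. We modify $W$, viewed as a linear
form in all the $\delta_{ij}$, in steps $k=n,n-1,\dots,4$. Before step
$k$, the diagonals of $p_1\dots p_k$ have non-negative coefficients.
For $j=2,\dots,k-2$, cancel $\delta_{jk}$ by subtracting a
non-negative multiple of the form in Lemma \ref{four} for the
quadrilateral $p_1p_jp_{k-1}p_k$. The only other coefficient that can
decrease is that of $\delta_{1,k-1}$. It belongs to a side of
$p_1\dots p_{k-1}$, so the process can continue.

What remains at the end is, on $M(L)$, a linear combination $R$ of the
local coordinates $\delta_{13},\dots,\delta_{1,n-1}$. The subtracted
forms attain their maximum $0$ at $P$, so $dR=dW=-2\,dE=0$ there.
Hence $R=0$ and $W\le0$, and Lemma \ref{tangent} applies.

(2) Suppose that a configuration with distinct vertices has three
consecutive vertices on a supporting line. Give the middle one a
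velocity along the outer normal, keeping all other vertices at rest.
To first order, this preserves the sides and all distances within the
line, and increases the distances from that vertex to the vertices off
the line. Such vertices exist by non-degeneracy, so the configuration
is not critical. In particular, convex critical points are strictly
convex, and by (1) there is at most one.

By compactness, $E$ attains its least value at some $P$. The vertices
of $P$ are distinct, since $E$ is finite at some configuration, for
example at the convex one inscribed in a circle. The ends of any edge
of the convex hull of $P$ split $P$ into two arcs. If neither arc lay
on the line of that edge, reflecting one of them in this line would
lengthen some diagonal and shorten none, thus decreasing $E$. So one
arc lies on the line, and by the previous paragraph it is a single
bar. Every edge of the hull is therefore a bar, and $P$ is a strictly
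convex critical point. \qed

\section{Concluding remarks}

Lemmas \ref{four} and \ref{tangent} do not use the planarity of $P'$.
The minimum points found above are therefore also the unique minima
among configurations in $\mathbb{R}^d$, for every $d\ge2$.

Sections 2 and 3 use little about the Coulomb law. Proposition
\ref{stab} and Theorems \ref{main} and \ref{five} hold for any
potential $\sum q_iq_jf(x_{ij}^2)$ with $f$ smooth and strictly convex
on $(0,\infty)$, $f'<0$ and $f(0+)=+\infty$. One only replaces
$x_{ij}^{-3}$ by $-2f'(x_{ij}^2)$ in the weights and in \eqref{tau}.
This covers the power laws $x_{ij}^{-\alpha}$, $\alpha>0$, and the
repulsive logarithmic law $-\ln x_{ij}$; compare \cite[Remark 4]{KPS}.

By Theorem \ref{many}, stabilizing a strictly convex $n$-gon by
positive charges amounts to finding a positive solution of the $n-3$
equations $dE=0$, which are quadratic in the charges. For $n\ge6$ we
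do not decide when such a solution exists, nor the question of
\cite{KPS} whether $n-3$ controlling charges suffice.

\end{document}
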